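\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\tr}{tr}

\title{On Fixed-Time Stability for Non-Monotone Variational Inequalities without Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamics that solve a variational inequality (VI) within a fixed time are usually obtained by scaling an exponentially stable flow. Arefizadeh, Garg, and Nedi\'c extended this approach to non-monotone VIs whose mapping is Lipschitz continuous and satisfies a quadratic growth condition relative to a nearest solution. In this paper, we construct a finite-dimensional autonomous system that reaches an exact solution, at bounded speed and within any prescribed time, for every continuous VI that has a Minty solution. No growth condition, error bound, Lipschitz constant, or boundedness of the constraint set is required. The equilibrium set is fixed-time stable for all solvable continuous pseudomonotone VIs, and also for all the VIs treated by Arefizadeh, Garg, and Nedi\'c. The construction couples the Korpelevich step with a flow of ellipsoids in which the trace of the shape matrix decreases exactly at the speed of the center. The vector field switches on the solution set. We show that no design depending continuously on the state and on the mapping can have the same guarantee, even for monotone VIs on an interval.
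\end{abstract}

\section{Introduction}

A continuous-time method can reach an exact solution in finite time~\cite{bhat}, and this time can be bounded independently of the initial state~\cite{polyakov}. The latter property, together with Lyapunov stability, is called fixed-time stability. Early finite-time results in optimization concern normalized gradient flows, whose vector fields are bounded and are discontinuous at the minimizers~\cite{cortes}.

For variational inequalities (VIs), fixed-time stability is known under strong monotonicity or strong pseudomonotonicity~\cite{gbgb}. Related results use exponential stability of a nominal flow~\cite{oj}, linear regularity~\cite{zheng}, or eigenvalue bounds on a Jacobian~\cite{garg26}, and a Newton-type flow for smooth convex programs is given in~\cite{wu}. The work closest to ours is that of Arefizadeh, Garg, and Nedi\'c~\cite{agn}. Their main result~\cite[Theorem~5]{agn} establishes fixed-time stability of a scaled Korpelevich system for Lipschitz non-monotone VIs (NMVIs) with a quadratic growth property. To our knowledge, all earlier fixed-time results for first-order VI dynamics use some quantitative condition of this kind. In contrast, asymptotic convergence of the Korpelevich method~\cite{korp} requires no growth: a Minty solution suffices.

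The obstacle is the length of the trajectories. A system with bounded speed can stop in finite time only along a curve of finite length, and a scalar factor in the dynamics does not change the curve. Convergent gradient curves of convex functions in $\R^m$ have finite length~\cite{mp}, but extragradient curves of pseudomonotone VIs need not (Example~\ref{ex:scalar}).

We shorten the curves by means of an ellipsoid that contains a solution. Ellipsoid methods for VIs go back to L\"uthi~\cite{luthi}. Anagnostides, Farina, Sandholm, and Zhang~\cite{afsz} combined them with the strict cuts produced by an extragradient step, and so computed approximate solutions under the Minty condition; see also~\cite{sfj}. We use strict cuts in the same way. Those results count iterations, whereas we need to bound the movement of the center. For nested convex bodies, the Steiner point has bounded movement~\cite{bklls}, but it depends on the whole body, and the center of the smallest enclosing ellipsoid does not have this property~\cite{bansal}. The idea of measuring progress by a trace in place of a volume appears in Cai et al.~\cite{cai}, where it bounds the regret in a cutting-plane game. Our new ingredient is an update for which the loss of trace equals the distance traveled. The contributions are as follows.

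\noindent(1) \emph{Unconstrained NMVI.} We introduce an ellipsoid flow in $\R^m$ that moves at unit speed and reaches a solution by time $mR$, where $R$ is the initial radius (Theorem~\ref{thm:finite}). We then remove the need to know $R$ and obtain fixed-time stability (Theorem~\ref{thm:fixed}).

\noindent(2) \emph{Constrained NMVI.} Driven by the Korpelevich step, these systems solve every continuous VI that has a Minty solution (Theorems~\ref{thm:compact} and~\ref{thm:main}). Theorem~\ref{thm:main}, our main result, also covers every problem and stepsize allowed in~\cite[Theorem~5]{agn}. Its settling-time bound involves no constant of the problem.

\noindent(3) \emph{Alternative assumptions and limitations.} We treat weak Minty solutions (Proposition~\ref{prop:weak}). Unlike the system of~\cite{agn}, ours stores a matrix and is discontinuous on the solution set. Example~\ref{ex:scalar} shows that scaling the Korpelevich flows is not enough, and Theorem~\ref{thm:imposs} rules out designs that are continuous in the state and the mapping.

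Section~\ref{sec:prelim} states the problem. Sections~\ref{sec:unc} and~\ref{sec:con} deal with unconstrained and constrained VIs, respectively. Section~\ref{sec:disc} discusses the assumptions and the design, and Section~\ref{sec:concl} concludes. Two auxiliary proofs are in the appendix.

\section{Problem Statement and Preliminaries}\label{sec:prelim}

\textit{Notations}: For vectors, $\|\cdot\|$ is the Euclidean norm, and for matrices it is the spectral norm. The symmetric $m\times m$ matrices form the space $\mathbb{S}^m$, with identity $\I$, and $B\succ0$ means that $B$ is positive definite. Throughout, $K\subseteq\R^m$ is nonempty, closed, and convex, $\Pi_K$ is the projection on $K$, and $N_K$ is the normal cone mapping. For a Lipschitz function $W$ we write
\[D^*W(x;d)=\limsup_{h\to0^+}\frac{W(x+hd)-W(x)}{h}.\]

\begin{defn}\textbf{Solutions and Minty solutions:}
Let $F:K\to\R^m$. A point $v\in K$ solves {\rm VI}$(K,F)$ if $\ip{F(v)}{x-v}\ge0$ for all $x\in K$. The set of such points is $\Sol(K,F)$. A point $v\in K$ is a Minty solution if $\ip{F(x)}{x-v}\ge0$ for all $x\in K$.
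\end{defn}

The mapping $F$ is pseudomonotone if $\ip{F(y)}{x-y}\ge0$ implies $\ip{F(x)}{x-y}\ge0$ for all $x,y\in K$. In that case, which includes monotone mappings, every solution is a Minty solution. We work under either of two assumptions. The first is the one used in~\cite{agn}.

\begin{assum}\label{as:growth}
The mapping $F$ is Lipschitz continuous on $K$ with a constant $L>0$, and $\Sol(K,F)\ne\emptyset$. There is $\eta>0$ such that every $x\in K$ has a nearest point $v_x$ in $\Sol(K,F)$ with
\[\ip{F(x)-F(v_x)}{x-v_x}\ge\eta\|x-v_x\|^2 .\]
\end{assum}

\begin{assum}\label{as:minty}
The mapping $F$ is continuous on $K$, and {\rm VI}$(K,F)$ has a Minty solution.
\end{assum}

When the solution is unique, Assumption~\ref{as:growth} implies Assumption~\ref{as:minty}. The latter also admits bilinear games and mappings that vanish to infinite order at a solution. Under Assumption~\ref{as:growth} and for $0<\alpha<\min\{\eta/L^2,1/(2L)\}$, it is shown in~\cite[Theorem~5]{agn} that the system
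\begin{equation}\label{eq:agn}
\dot y=\Pi_K[x-\alpha F(x)]-y,\qquad \dot x=\Pi_K[x-\alpha F(y)]-x
\end{equation}
becomes fixed-time stable after multiplication by a suitable scalar function of the state.

Our systems have a state $z$ made of a point $x\in\R^m$ and some auxiliary variables. They have two modes, according to whether $x$ belongs to the closed solution set $S$. The vector field is continuous where $x\notin S$, and $S$ is absorbing. Precisely, a \emph{trajectory} is a maximal classical solution in the region $x\notin S$, continued by the second mode, in which $\dot x=0$, from the time at which $x$ reaches $S$. We will use the following consequence of Peano's theorem: a maximal solution of the first mode that has a finite lifetime and a bounded derivative converges to a state with $x\in S$.

\begin{defn}\textbf{Fixed-time stable (FxTS) set:}
A closed set $\mathcal E$ of equilibria is stable if, for each $\varepsilon>0$, there is $\delta>0$ such that all trajectories starting within distance $\delta$ of $\mathcal E$ stay within distance $\varepsilon$ of $\mathcal E$. It is FxTS with settling time at most $T$ if, in addition, every trajectory lies in $\mathcal E$ for all $t\ge T$.
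\end{defn}

\section{Unconstrained VI}\label{sec:unc}

In this section, $G:\R^m\to\R^m$ is continuous and $S=\Sol(\R^m,G)=\{x\mid G(x)=0\}$ is nonempty. In Section~\ref{sec:con}, the mapping $G$ will be the residual of a Korpelevich step.

\subsection{Finite-time Convergence}

\begin{assum}\label{as:cut}
The set $U$ of points $v\in\R^m$ satisfying
\begin{equation}\label{eq:cut}
2\ip{G(x)}{x-v}\ge\|G(x)\|^2\qquad\text{for all }x\in\R^m
\end{equation}
is nonempty.
\end{assum}

The set $U$ is closed, and the choice $x=v$ shows that $U\subseteq S$. For $x\notin S$ and $B\in\mathbb S^m$, define
\begin{equation}\label{eq:u}
u(x,B)=\frac{B^2G(x)}{\max\{\|B^2G(x)\|,\ \frac14\|G(x)\|^3\}} .
\end{equation}
This function is continuous and $\|u\|\le1$. With $u=u(x,B)$, we consider the system
\begin{equation}\label{eq:ell}
\dot x=-u,\qquad \dot B=-uu^\top\qquad\text{for }x\notin S,
\end{equation}
with $\dot x=0$ and $\dot B=0$ for $x\in S$. A pair $(x,B)$ with $B\succ0$ represents the ellipsoid $\{v\mid\|B^{-1}(x-v)\|\le1\}$. The next lemma is the key to the paper. It says that the ellipsoid never loses a point of $U$ and cannot degenerate before $x$ reaches $S$.

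\begin{lem}\label{lem:key}
Let $v\in U$, and let $(x,B)$ solve~\eqref{eq:ell} on $[0,\tau]$ with $x(t)\notin S$ for all $t\in[0,\tau]$. Suppose that $B(0)\succ0$ and $\|B(0)^{-1}(x(0)-v)\|\le1$. Then, on $[0,\tau]$, we have $B\succ0$ and $\|u\|=1$, and the function $\|B^{-1}(x-v)\|$ is nonincreasing. Consequently, $\tau<\tr B(0)$.
\end{lem}

\begin{proof}
Write $G=G(x(t))$ and $u=cB^2G$, where $c(t)>0$ is continuous on $[0,\tau]$. On any interval $[0,t_1)\subseteq[0,\tau]$ where $B\succ0$, we have $B^{-1}u=cBG$ and
\[\frac{d}{dt}B^{-1}=B^{-1}uu^\top B^{-1}=c^2(BG)(BG)^\top .\]
The last expression is bounded on $[0,\tau]$. Hence $B^{-1}$ is bounded on $[0,t_1)$, and so $B(t_1)\succ0$. Thus there is no first time at which $B$ is singular, and $B\succ0$ on $[0,\tau]$.

Let $w=B^{-1}(x-v)$. Then
\[\dot w=B^{-1}u\,\ip{u}{w}-B^{-1}u=\big(\ip{u}{w}-1\big)\,cBG .\]
The continuous function $g=c\ip{BG}{w}=c\ip{G}{x-v}$ is nonnegative by~\eqref{eq:cut}. Since $2\ip{u}{w}\le1+\|w\|^2$, we obtain
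\begin{equation}\label{eq:w}
\frac{d}{dt}\big(\|w\|^2-1\big)=2g\big(\ip{u}{w}-1\big)\le g\big(\|w\|^2-1\big).
\end{equation}
Gr\"onwall's inequality gives $\|w\|\le1$ on $[0,\tau]$, and then~\eqref{eq:w} shows that $\|w\|$ is nonincreasing.

By~\eqref{eq:cut} again, $\frac12\|G\|^2\le\ip{G}{x-v}=\ip{BG}{w}\le\|BG\|$. Therefore
\[\tfrac14\|G\|^4\le\|BG\|^2=\ip{G}{B^2G}\le\|G\|\,\|B^2G\| .\]
So the maximum in~\eqref{eq:u} equals its first entry, and $\|u\|=1$. It follows that $\tr\dot B=-1$, whence $0<\tr B(\tau)=\tr B(0)-\tau$.
\end{proof}

\begin{thm}\label{thm:finite}
Let Assumption~\ref{as:cut} hold, let $v\in U$, and let $R>0$ satisfy $\|x(0)-v\|\le R$. Along every trajectory of~\eqref{eq:ell} with $B(0)=R\,\I$, the point $x$ moves at unit speed until it reaches $S$, which happens no later than time $mR$. Moreover, $\|x(t)-v\|\le\|x(0)-v\|$ for all $t\ge0$.
\end{thm}

\begin{proof}
Assume $x(0)\notin S$. By Lemma~\ref{lem:key}, a maximal solution of the first mode has $\|\dot x\|=1$ and a lifetime of at most $\tr B(0)=mR$. Its derivative is bounded, so it converges to a state with $x\in S$. Before that time, $B\succ0$ and $R\,\I-B$ is positive semidefinite. Hence
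\[\|x(t)-v\|\le R\,\|B(t)^{-1}(x(t)-v)\|\le R\,\|B(0)^{-1}(x(0)-v)\|=\|x(0)-v\| .\]
The bound persists afterwards because $x$ is then constant.
\end{proof}

\subsection{Fixed-time Stability}

We now dispense with the radius $R$ and allow arbitrary initial states. We also admit the following alternative to Assumption~\ref{as:cut}, which will handle Assumption~\ref{as:growth} without a Minty solution.

\begin{assum}\label{as:descent}
There are $\theta\in(0,1]$ and a function $W:\R^m\to[0,\infty)$, Lipschitz with constant $1$ and vanishing on $S$, such that for all $x\notin S$,
\[\theta\|G(x)\|\le\dist(x,S),\qquad D^*W\Big(x;-\frac{G(x)}{\|G(x)\|}\Big)\le-\theta .\]
When working under this assumption, we set $U=S$.
\end{assum}

We try larger and larger radii, as in the familiar doubling trick. Define two sequences indexed by $k\in\mathbb Z$ through
\[\Gamma_k=4+|k|,\qquad a_0=1,\qquad a_{k+1}=4m\Gamma_ka_k .\]
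Let $\beta:\R\to[0,\infty)$ be the continuous function that vanishes on $(-\infty,0]$, equals $\Gamma_ka_k$ on $[a_k,a_{k+1}/2]$, and is affine on $[a_{k+1}/2,a_{k+1}]$, for each $k$. Continuity at $0$ holds because $\Gamma_ka_k=a_{k+1}/(4m)\to0$ as $k\to-\infty$. Given a time $T>0$, let
\[s(\rho)=\frac{\pi}{T}(1+\rho^2).\]
The state is $z=(x,M,\rho)\in\R^m\times\mathbb S^m\times[0,\infty)$, with distances measured in the norm $\|x\|+\|M\|+|\rho|$. Writing $u=u(x,\beta(\rho)\I-M)$ and $\nu=\|M\|+\rho$, we consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=-s(\rho)\,u, & \dot M&=s(\rho)\,uu^\top, & \dot\rho&=s(\rho) &&\text{if }x\notin S,\label{eq:run}\\
\dot x&=0, & \dot M&=-s(\nu)M/\nu, & \dot\rho&=-s(\nu)\rho/\nu &&\text{if }x\in S,\ \nu>0,\label{eq:clear}
\end{align}
\end{subequations}
with $\dot z=0$ on the remaining set $\mathcal E=S\times\{0\}\times\{0\}$. Thus $\mathcal E$ is the equilibrium set. The second mode only clears the auxiliary variables. The vector field is bounded on bounded sets, and its only parameter is $T$.

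Left to itself, the equation $\dot\rho=s(\rho)$ blows up. The next lemma shows that $x$ reaches $S$ while $\rho$ is still bounded. For $R>0$, let $k(R)$ be the least integer $k$ such that $a_k\ge R$ and, when working under Assumption~\ref{as:descent}, also $\Gamma_k\ge144/\theta^2$. Put
\[\Lambda(R)=\tfrac12\,a_{k(R)+1}.\]
Since $\Gamma_k\to\infty$ as $k\to\pm\infty$, the function $\Lambda$ is finite and nondecreasing, and $\Lambda(R)\to0$ as $R\to0$.

\begin{lem}\label{lem:clock}
Let Assumption~\ref{as:cut} or Assumption~\ref{as:descent} hold, and let $R>0$ satisfy
\begin{equation}\label{eq:R}
\dist(x(0),U)+\|M(0)\|+\rho(0)\le R .
\end{equation}
Then every solution of~\eqref{eq:run} satisfies $\rho<\Lambda(R)$ as long as $x\notin S$.
\end{lem}

\begin{proof}
Let $k=k(R)$, $a=a_k$, and $\Gamma=\Gamma_k$, so that $\rho(0)\le R\le a$ and $\Lambda(R)=2m\Gamma a$. Suppose that $\rho$ attains the value $2m\Gamma a$ while $x\notin S$. With $\rho$ as the independent variable, we have $dx/d\rho=-u$ and $dM/d\rho=uu^\top$, and both derivatives have norm at most $1$. On the interval $[a,2m\Gamma a]$ the function $\beta$ equals $\Gamma a$. Hence, on that interval, $x$ and $B=\Gamma a\I-M$ solve~\eqref{eq:ell}.

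\smallskip\noindent\emph{Case of Assumption~\ref{as:cut}.} Let $v$ be a point of $U$ nearest to the initial point. At $\rho=a$ we have $\|M\|\le2a$ and $\|x-v\|+\|M\|\le3a$. As $\Gamma\ge4$, at $\rho=a$ we get
\[\lambda_{\min}(B)\ge4a-\|M\|\ge a+\|x-v\|,\qquad \tr B\le m(\Gamma+2)a .\]
Lemma~\ref{lem:key} applies on $[a,2m\Gamma a]$ and yields $2m\Gamma-1<m(\Gamma+2)$. This means $m(\Gamma-2)<1$, a contradiction.

\smallskip\noindent\emph{Case of Assumption~\ref{as:descent}.} Let $b=6a/\theta$, and note that $b\le2m\Gamma a$. For $\rho\in[a,b]$, both $\dist(x,S)$ and $\|M\|$ are at most $R+\rho\le12a/\theta$. Since $\Gamma\ge144/\theta^2$, it follows that
\[\|G(x)\|\le 12a/\theta^2\le\Gamma a,\qquad \|E\|\le\theta/12\quad\text{for }E=M/(\Gamma a).\]
Let $e=G(x)/\|G(x)\|$ and $h=(\I-E)^2e$. Then $\|h-e\|\le2\|E\|+\|E\|^2\le\theta/4$, and
\[\|B^2G(x)\|=\Gamma^2a^2\|G(x)\|\,\|h\|\ge\tfrac34\|G(x)\|^3 .\]
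Hence $u=h/\|h\|$, and $\|u-e\|\le\big|1-\|h\|\big|+\|h-e\|\le\theta/2$. Because $W$ is Lipschitz with constant $1$, the upper right derivative of the Lipschitz function $\rho\mapsto W(x)$ is at most $-\theta+\|u-e\|\le-\theta/2$ on $[a,b)$. At $\rho=a$ we have $W(x)\le\dist(x,S)\le2a$. Since $b-a\ge5a/\theta$, at $\rho=b$ we obtain $W(x)\le2a-\frac52a<0$, a contradiction.
\end{proof}

\begin{thm}\label{thm:fixed}
Let Assumption~\ref{as:cut} or Assumption~\ref{as:descent} hold, and let $T>0$. Then the following statements are valid for system~\eqref{eq:sys}.
\begin{itemize}
\item[(a)] From every initial state there is a trajectory, and every trajectory is defined for all $t\ge0$. It is unique if $G$ is locally Lipschitz.
\item[(b)] Along every trajectory, $x(t)$ is a constant point of $S$ for $t\ge T/2$, and $z(t)\in\mathcal E$ for $t\ge T$.
\item[(c)] If $R>0$ satisfies~\eqref{eq:R}, then the curve $x(\cdot)$ has length at most $\Lambda(R)$ and speed at most $s(\Lambda(R))$. Under Assumption~\ref{as:cut},
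\begin{equation}\label{eq:length}
\Lambda(R)\le8m^2\big(5+|\ln R|\big)^2R .
\end{equation}
\item[(d)] The equilibrium $(v,0,0)$ is stable for every $v\in U$. If $U=S$, then $\mathcal E$ is FxTS with settling time at most $T$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $R>0$ satisfying~\eqref{eq:R}. In the first mode, $\frac{d}{dt}\arctan\rho=\pi/T$. By Lemma~\ref{lem:clock}, a maximal solution of this mode has a bounded derivative and a lifetime of at most $\frac T\pi\arctan\Lambda(R)<T/2$. It therefore converges to a state with $x\in S$. In the second mode, $(M,\rho)$ moves along a ray toward the origin with $\dot\nu=-s(\nu)$, so it arrives in less than $T/2$. This proves (b) and the existence claims in (a). For uniqueness, note that in the first mode $\rho(t)$ is determined by its own equation. The equations for $(x,M)$ are then continuous in $t$ and, if $G$ is locally Lipschitz, locally Lipschitz in $(x,M)$, locally uniformly in $t$. The second mode is locally Lipschitz for $\nu>0$.

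In the first mode, $\|\dot x\|\le\dot\rho=s(\rho)$, which gives the length and speed bounds in (c). Under Assumption~\ref{as:cut}, the index $k=k(R)$ satisfies $a_{k-1}<R\le a_k$, so
\[\Lambda(R)=8m^2\Gamma_k\Gamma_{k-1}a_{k-1}\le8m^2\Gamma_k\Gamma_{k-1}R .\]
All ratios $a_{j+1}/a_j$ are at least $16$. Thus $R>16^{k-1}$ if $k\ge1$, and $R\le16^k$ if $k\le0$. In both cases, $|k|$ and $|k-1|$ are at most $1+|\ln R|$, and~\eqref{eq:length} follows.

Each of $x$, $M$, and $\rho$ moves by at most $\Lambda(R)$ in the first mode. In the second mode, $x$ is constant and $\nu$ decreases. Hence, for every $v\in U$ and $t\ge0$,
\[\|z(t)-(v,0,0)\|\le\|z(0)-(v,0,0)\|+3\Lambda(R).\]
If $\|z(0)-(v,0,0)\|\le\delta$, we may take $R=\delta$. The resulting bound $\delta+3\Lambda(\delta)$ does not depend on $v$ and tends to $0$ with $\delta$. Together with (b), this proves (d).
\end{proof}

\begin{rem}
Theorem~\ref{thm:fixed} also covers the unconstrained problems of~\cite[Theorem~3]{agn}. There, $F$ is continuously differentiable and $L$-Lipschitz, and the eigenvalue hypotheses give $\|\nabla F(x)^\top F(x)\|^2\ge\eta\|F(x)\|^2$. The mapping $G=\nabla F^\top F$ has the same zeros as $F$, and it satisfies Assumption~\ref{as:descent} with $W=\|F\|/L$ and $\theta=\min\{1,1/L^2,\sqrt\eta/L\}$.
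\end{rem}

\section{Constrained VI}\label{sec:con}

We return to VI$(K,F)$, with $F$ continuous, and construct mappings $G$ to which the preceding results apply.

\subsection{Finite-time Convergence}

For $p\in K$ and $\alpha>0$, the Korpelevich step and its residual are
\[y_\alpha(p)=\Pi_K[p-\alpha F(p)],\qquad P_\alpha(p)=\Pi_K[p-\alpha F(y_\alpha(p))],\qquad r_\alpha(p)=\|p-y_\alpha(p)\| .\]
We use two standard facts. First, $r_\alpha(p)=0$ if and only if $p\in\Sol(K,F)$~\cite[Proposition~1.5.8]{fp}. Second, $r_\alpha(p)$ is nondecreasing and $r_\alpha(p)/\alpha$ is nonincreasing in $\alpha$~\cite[Theorem~10.9]{beck}, so that
\begin{equation}\label{eq:res}
\alpha\,r_1(p)\le r_\alpha(p)\le r_1(p)\qquad\text{for }0<\alpha\le1 .
\end{equation}
The following estimate is due to Korpelevich~\cite{korp}.

\begin{lem}\label{lem:korp}
Let $p\in K$, and suppose that $\alpha\|F(p)-F(y_\alpha(p))\|\le q\,r_\alpha(p)$ for some $q\in[0,1)$. Then $\|P_\alpha(p)-y_\alpha(p)\|\le q\,r_\alpha(p)$, and every Minty solution $v$ satisfies
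\[\|P_\alpha(p)-v\|^2\le\|p-v\|^2-(1-q^2)\,r_\alpha(p)^2 .\]
\end{lem}
\begin{proof}
See Appendix~\ref{ap:korp}.
\end{proof}

If $F$ is $L$-Lipschitz and $\alpha L<1$, the lemma applies at every point with $q=\alpha L$. For a mapping that is merely continuous, we use backtracking in the spirit of~\cite{khobotov}, interpolated so that its outcome is continuous. Let $\alpha_j=2^{-j}$ for $j\ge0$. For $p\in K\setminus\Sol(K,F)$, define
\[q_j(p)=\frac{\alpha_j\|F(p)-F(y_{\alpha_j}(p))\|}{r_{\alpha_j}(p)},\qquad \omega_j=\min\{1,\max\{0,2-4q_j\}\},\qquad \lambda_j=\omega_j\prod_{i<j}(1-\omega_i),\]
and $P_*(p)=\sum_j\lambda_j(p)P_{\alpha_j}(p)$. For $p\in\Sol(K,F)$, let $P_*(p)=p$. Finally, for $x\in\R^m$, set
\begin{equation}\label{eq:G}
G_\alpha(x)=x-P_\alpha(\Pi_K[x]),\qquad G_*(x)=x-P_*(\Pi_K[x]).
\end{equation}
Computing $G_\alpha(x)$ takes two evaluations of $F$. The next proof shows that computing $G_*(x)$ takes finitely many.

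\begin{lem}\label{lem:G}
\begin{itemize}
\item[(a)] If $F$ is $L$-Lipschitz and $0<\alpha<1/L$, then $P_\alpha$ is Lipschitz with constant $3$, the zero set of $G_\alpha$ is $\Sol(K,F)$, and every Minty solution satisfies~\eqref{eq:cut} with $G=G_\alpha$.
\item[(b)] Under Assumption~\ref{as:minty}, the mapping $G_*$ is continuous, its zero set is $\Sol(K,F)$, and every Minty solution satisfies~\eqref{eq:cut} with $G=G_*$.
\end{itemize}
\end{lem}

\begin{proof}
Inequality~\eqref{eq:cut} is equivalent to $\|x-G(x)-v\|\le\|x-v\|$. Also, $\|\Pi_K[x]-v\|\le\|x-v\|$ for $v\in K$. So, to prove~\eqref{eq:cut}, it suffices to show that $\|P(p)-v\|\le\|p-v\|$ for all $p\in K$, where $P$ is $P_\alpha$ or $P_*$. Both mappings in~\eqref{eq:G} clearly vanish on $\Sol(K,F)$.

(a) The mapping $y_\alpha$ has Lipschitz constant $1+\alpha L\le2$, so $P_\alpha$ has Lipschitz constant $1+2\alpha L\le3$. The required inequality follows from Lemma~\ref{lem:korp}. If $G_\alpha(x)=0$, then $x\in K$ and $P_\alpha(x)=x$. The same lemma gives $r_\alpha(x)\le\alpha L\,r_\alpha(x)$, so $x$ is a solution.

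(b) Let $p\in K\setminus\Sol(K,F)$. We have $\|y_{\alpha_j}(p)-p\|\le\alpha_j\|F(p)\|\to0$. By~\eqref{eq:res} and the continuity of $F$,
\[q_j(p)\le\frac{\|F(p)-F(y_{\alpha_j}(p))\|}{r_1(p)}\to0 .\]
Choose $j$ with $q_j(p)<1/4$. Then $\omega_j=1$ near $p$, so near $p$ the weights $\lambda_0,\dots,\lambda_j$ sum to $1$ and all later weights vanish. Thus $P_*$ maps into $K$ and is continuous outside $\Sol(K,F)$.

Whenever $\lambda_i(p)>0$, we have $q_i(p)<1/2$, and Lemma~\ref{lem:korp} applies to the stepsize $\alpha_i$ with $q=1/2$. By convexity of the norm and~\eqref{eq:res}, for every Minty solution $v$,
\[\|P_*(p)-p\|\le\tfrac32\,r_1(p),\qquad \|P_*(p)-v\|<\|p-v\| .\]
The first inequality shows that $P_*$ is continuous at the points of $\Sol(K,F)$. The second proves~\eqref{eq:cut}, and it shows that $P_*$ has no fixed point outside $\Sol(K,F)$. A zero of $G_*$ lies in $K$ and is a fixed point of $P_*$, so it is a solution.
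\end{proof}

\begin{thm}\label{thm:compact}
Let Assumption~\ref{as:minty} hold, and let $K$ have diameter at most $D$, where $0<D<\infty$. Along every trajectory of~\eqref{eq:ell} with $G=G_*$, $x(0)\in K$, and $B(0)=D\,\I$, the point $x$ moves at unit speed until it reaches $\Sol(K,F)$, no later than time $mD$.
\end{thm}
\begin{proof}
Combine Lemma~\ref{lem:G}(b) with Theorem~\ref{thm:finite}, taking $R=D$.
\end{proof}

\subsection{Fixed-time Stability}

It remains to treat Assumption~\ref{as:growth}. That assumption concerns only points of $K$, whereas $x(t)$ may leave $K$. We therefore use a Lyapunov function that measures the distance to the solution set through an intermediate point of $K$.

\begin{lem}\label{lem:growth}
Let Assumption~\ref{as:growth} hold, and let $0<\alpha<\min\{\eta/L^2,1/L\}$. Then $G_\alpha$ satisfies Assumption~\ref{as:descent} with $\theta=\mu^{3/2}/32$, where $\mu=\min\{1,\alpha\eta-\alpha^2L^2\}>0$.
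\end{lem}

\begin{proof}
Write $G=G_\alpha$ and $P=P_\alpha\circ\Pi_K$. By Lemma~\ref{lem:G}(a), we have $S=\Sol(K,F)$, and $P$ is Lipschitz with constant $3$. Hence $\|G(x)\|\le4\dist(x,S)$, which gives the first condition of Assumption~\ref{as:descent}.

We first show that
\begin{equation}\label{eq:secant}
\ip{p-P(p)}{p-v_p}\ge\mu\|p-v_p\|^2\qquad\text{for all }p\in K .
\end{equation}
Let $v=v_p$, $y=y_\alpha(p)$, $r=\|p-y\|$, $b=\|p-v\|$, and $\Delta=F(p)-F(v)$. The projection inequality gives $\ip{p-\alpha F(p)-y}{y-v}\ge0$, while $\ip{F(v)}{y-v}\ge0$ because $v$ is a solution. Hence $\ip{p-y-\alpha\Delta}{(p-v)-(p-y)}\ge0$, and so
\[\ip{p-y}{p-v}\ge r^2+\alpha\ip{\Delta}{p-v}-\alpha\ip{\Delta}{p-y}\ge r^2+\alpha\eta b^2-\alpha Lbr .\]
Since $\|P(p)-y\|\le\alpha Lr$, we obtain
\[\ip{p-P(p)}{p-v}\ge r^2-2\alpha Lbr+\alpha\eta b^2\ge(\alpha\eta-\alpha^2L^2)b^2,\]
which proves~\eqref{eq:secant}.

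Now let $\varepsilon=\mu/9$ and define
\[W(x)=\min_{p\in K}\big(\|x-p\|^2+\varepsilon\dist^2(p,S)\big)^{1/2}.\]
The minimum is attained by coercivity. The function $W$ vanishes exactly on $S$, and it is Lipschitz with constant $1$ as a minimum of such functions. Fix $x\notin S$ and a minimizer $p$. Put $v=v_p$, $a=\|x-p\|$, and $b=\|p-v\|$, so that $W(x)^2=a^2+\varepsilon b^2$.

We have $\dist(p',S)\le\|p'-v\|$ for all $p'\in K$, with equality at $p'=p$. Thus $p$ also minimizes $\|x-p'\|^2+\varepsilon\|p'-v\|^2$ over $p'\in K$. We test the optimality condition of this problem at $P(x)\in K$, and then use~\eqref{eq:secant} and $\|P(x)-P(p)\|\le3a$. This gives
\[\ip{x-p}{p-P(x)}\ge\varepsilon\ip{p-v}{p-P(x)}\ge\varepsilon\mu b^2-3\varepsilon ab .\]
Since $3\varepsilon ab\le\frac12a^2+\frac92\varepsilon^2b^2=\frac12a^2+\frac12\varepsilon\mu b^2$, it follows that
\[\ip{x-p}{G(x)}=a^2+\ip{x-p}{p-P(x)}\ge\tfrac12a^2+\tfrac12\varepsilon\mu b^2\ge\tfrac\mu2W(x)^2 .\]
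Also, $\|G(x)\|\le4(a+b)\le4(1+3/\sqrt\mu)W(x)\le16W(x)/\sqrt\mu$. The function $x'\mapsto(\|x'-p\|^2+\varepsilon b^2)^{1/2}$ majorizes $W$, agrees with it at $x$, and has gradient $(x-p)/W(x)$ there. Therefore
\[D^*W\Big(x;-\frac{G(x)}{\|G(x)\|}\Big)\le-\frac{\ip{x-p}{G(x)}}{W(x)\,\|G(x)\|}\le-\frac{\mu^{3/2}}{32}.\qedhere\]
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $K\subseteq\R^m$ be a nonempty closed convex set, let $F:K\to\R^m$, and let $T>0$. Consider system~\eqref{eq:sys} in any one of the following settings:
\begin{itemize}
\item[(i)] Assumption~\ref{as:minty} holds and $G=G_*$;
\item[(ii)] Assumption~\ref{as:minty} holds, $F$ is $L$-Lipschitz, and $G=G_\alpha$ with $0<\alpha<1/L$;
\item[(iii)] Assumption~\ref{as:growth} holds and $G=G_\alpha$ with $0<\alpha<\min\{\eta/L^2,1/L\}$.
\end{itemize}
Then trajectories exist on $[0,\infty)$ from every initial state, they are unique in settings (ii) and (iii), and the following statements are valid.
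\begin{itemize}
\item[(a)] Along every trajectory, $x(t)$ is a constant point of $\Sol(K,F)$ for $t\ge T/2$.
\item[(b)] The set $\Sol(K,F)\times\{0\}\times\{0\}$ is FxTS with settling time at most $T$ in setting (iii). The same holds in settings (i) and (ii) if every solution is a Minty solution, and in particular if $F$ is pseudomonotone. Without this condition, $(v,0,0)$ is still stable for every Minty solution $v$.
\item[(c)] The length and the speed of $x(\cdot)$ are bounded uniformly over bounded sets of initial states. In settings (i) and (ii), if $v$ is a Minty solution and $R>0$ satisfies $\|x(0)-v\|+\|M(0)\|+\rho(0)\le R$, then the length is at most $\ell=8m^2(5+|\ln R|)^2R$ and the speed is at most $\pi(1+\ell^2)/T$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:G}, the mapping $G$ is continuous with zero set $\Sol(K,F)$ in all three settings, and it is Lipschitz in settings (ii) and (iii). In settings (i) and (ii), the same lemma shows that Assumption~\ref{as:cut} holds and that $U$ contains all Minty solutions. If every solution is a Minty solution, then $U=S$. In setting (iii), Assumption~\ref{as:descent} holds by Lemma~\ref{lem:growth}. All the claims now follow from Theorem~\ref{thm:fixed}.
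\end{proof}

\begin{rem}
In setting (i), neither the design nor the bounds involve any constant attached to $F$. In all settings, $F$ is evaluated only on $K$. If a feasible curve is required, one can use $\Pi_K[x(t)]$, which reaches the same solution and obeys the same length and speed bounds.
\end{rem}

\section{Discussion}\label{sec:disc}

\subsection{Alternative assumptions}

Assumption~\ref{as:minty} can be relaxed to the weak Minty condition of~\cite{ddj}. We use the direction of Tseng~\cite{tseng} and the range of parameters found in~\cite{pethick}.

\begin{prop}\label{prop:weak}
Let $F$ be $L$-Lipschitz on $K$. Suppose that, for some $v\in K$ and $0\le\sigma<1/(2L)$,
\[\ip{w}{y-v}\ge-\sigma\|w\|^2\qquad\text{for all }y\in K\text{ and }w\in F(y)+N_K(y).\]
Fix $\alpha\in(2\sigma,1/L)$. For $x\in\R^m$, let $p=\Pi_K[x]$ and $y=\Pi_K[x-\alpha F(p)]$, and define
\[H(x)=x-y-\alpha\big(F(p)-F(y)\big),\qquad G=(1-2\sigma/\alpha)H .\]
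Then $G$ is Lipschitz, its zero set is $\Sol(K,F)$, and $v$ satisfies~\eqref{eq:cut}. Hence Theorems~\ref{thm:finite} and~\ref{thm:fixed} apply.
\end{prop}

\begin{proof}
The Lipschitz property is clear. Since $y\in K$, we have $\|p-y\|\le\|x-y\|$, so $\|H(x)-(x-y)\|\le\alpha L\|x-y\|$. Thus $H(x)=0$ exactly when $x=y$, that is, when $x\in\Sol(K,F)$. Squaring the same inequality gives $2\ip{H(x)}{x-y}\ge\|H(x)\|^2$. Moreover, $H(x)/\alpha\in F(y)+N_K(y)$, so $\ip{H(x)}{y-v}\ge-(\sigma/\alpha)\|H(x)\|^2$. Hence $2\ip{H(x)}{x-v}\ge(1-2\sigma/\alpha)\|H(x)\|^2$. Multiplying by $1-2\sigma/\alpha$ gives~\eqref{eq:cut}.
\end{proof}

\subsection{Scaled and Continuous Variants}

The next example shows that Theorem~\ref{thm:main} cannot be obtained by a better scalar factor in~\eqref{eq:agn} or in the extragradient flow $\dot x=-G_\alpha(x)$.

\begin{exmp}\label{ex:scalar}
Let $K=\R^2$, let $J$ be the rotation by a right angle, and let $F(x)=\varphi(x)Jx$ with $\varphi(x)=\min\{\|x\|,1\}$. This mapping is Lipschitz, and its only solution is $0$. It is pseudomonotone, since $\ip{F(y)}{x-y}$ and $\ip{F(x)}{x-y}$ both have the sign of $\ip{Jy}{x}$. So Theorem~\ref{thm:main} applies.

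On the diagonal $y=x$, system~\eqref{eq:agn} reads $\dot x=\dot y=-\alpha F(x)$. Its orbits there are circles, and no positive scalar factor makes them converge. For the extragradient flow, we have
\[G_\alpha(x)=\alpha\,\varphi(y_\alpha(x))\big(Jx+\alpha\varphi(x)x\big).\]
Along an orbit parametrized by its arc length $\ell$, this gives
\[\frac{d\|x\|}{d\ell}=-\frac{\alpha\varphi(x)}{\sqrt{1+\alpha^2\varphi(x)^2}}\ge-\alpha\|x\| .\]
Thus $\|x\|\ge\|x(0)\|e^{-\alpha\ell}$. For $x(0)\ne0$, no rescaling with bounded speed reaches the solution in finite time.
\end{exmp}

We next show that some discontinuity is unavoidable. Let $K=[-1,1]$, and let $\mathcal F$ be the set of nondecreasing functions $F:K\to\R$ with Lipschitz constant $1$ and $F(-1)\le0\le F(1)$. With the uniform distance, $\mathcal F$ is a compact metric space. For $F\in\mathcal F$, the set $\Sol(K,F)$ is the zero set of $F$.

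\begin{defn}\label{def:design}\textbf{Continuous design:}
A continuous design consists of a closed set $Z\subseteq\R^N$, a continuous mapping $f:\mathcal F\times Z\to\R^N$, an initialization $\iota:K\to Z$, and a continuous output $\xi:Z\to\R$ with $\xi(\iota(x))=x$. For all $F\in\mathcal F$ and $x\in K$, the problem $\dot z=f(F,z)$, $z(0)=\iota(x)$, is required to have exactly one solution $z(\cdot\,;F,x)$ in $Z$ on every interval $[0,\tau]$, and this solution is required to be constant when $x\in\Sol(K,F)$.
\end{defn}

The definition permits any finite number of auxiliary variables and any continuous use of $F$.

\begin{thm}\label{thm:imposs}
For every continuous design, there is a dense $G_\delta$ subset of $\mathcal F$ on which the settling time is not bounded. That is, for each $F$ in this subset, there is no $T$ such that $\xi(z(t;F,x))\in\Sol(K,F)$ for all $x\in K$ and $t\ge T$.
\end{thm}

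\begin{proof}
For fixed $t$ and $x$, the state $z(t;F,x)$ depends continuously on $F$; see Appendix~\ref{ap:dep}. Hence, for each integer $n\ge1$, the set
\[\mathcal F_n=\{F\in\mathcal F\mid \xi(z(n;F,x))\in\Sol(K,F)\text{ for all }x\in K\}\]
is closed. By Baire's theorem, it suffices to show that $\mathcal F_n$ has empty interior.

Let $F\in\mathcal F$ and $\delta>0$. The function $\hat F=\operatorname{sign}(F)\max\{|F|-\delta,0\}$ belongs to $\mathcal F$, lies within distance $\delta$ of $F$, and vanishes on an interval $[a,b]$ with $a<b$. For $\varepsilon\in(0,1)$, the function $F_\varepsilon(x)=(1-\varepsilon)\hat F(x)+\varepsilon(x-a)$ belongs to $\mathcal F$, and its only zero is $a$. As $\varepsilon\to0$, we have $F_\varepsilon\to\hat F$ and
\[\xi(z(n;F_\varepsilon,b))\to\xi(z(n;\hat F,b))=b\ne a .\]
So, for small $\varepsilon$, the function $F_\varepsilon$ lies within distance $2\delta$ of $F$ and outside $\mathcal F_n$.
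\end{proof}

\begin{rem}
A continuous vector field suffices if approximate solutions are acceptable. Given $\varepsilon>0$, multiply the right-hand side of~\eqref{eq:run} by $\min\{1,\|G(x)\|/\varepsilon\}$, and let the field vanish for $x\in S$. This only slows down the solutions of~\eqref{eq:run}, so Lemma~\ref{lem:clock} and the length and speed bounds remain valid. The function $\arctan\rho$ is nondecreasing, and its derivative is $\pi/T$ whenever $\|G(x)\|\ge\varepsilon$. Hence the total time spent in the region $\|G(x)\|\ge\varepsilon$ is less than $T/2$, for every $\varepsilon$.
\end{rem}

\section{Conclusion}\label{sec:concl}

We have shown that continuity and one Minty solution suffice to solve a VI exactly, at bounded speed, within a prescribed time. The same construction gives fixed-time stability for all solvable continuous pseudomonotone VIs and for the non-monotone class of~\cite{agn}. It uses a matrix of auxiliary variables and a switch on the solution set, and no continuous design in the sense of Definition~\ref{def:design} has the same guarantee. We do not know whether another finite-dimensional system can improve the factor $m$ in Theorem~\ref{thm:finite}. The behavior of the ellipsoid flow under discretization and under errors in the values of $F$ also remains to be studied.

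\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:korp}}\label{ap:korp}
\begin{proof}
Write $y=y_\alpha(p)$, $P=P_\alpha(p)$, and $r=r_\alpha(p)$. The projection is nonexpansive, so $\|P-y\|\le\alpha\|F(p)-F(y)\|\le qr$. The projection inequality for $P$, tested at $v$, and the Minty inequality $\ip{F(y)}{y-v}\ge0$ give
\begin{align*}
\|P-v\|^2&\le\|p-v\|^2-\|p-P\|^2+2\alpha\ip{F(y)}{v-P}\\
&\le\|p-v\|^2-\|p-P\|^2+2\alpha\ip{F(y)}{y-P}\\
&=\|p-v\|^2-r^2-\|P-y\|^2+2\ip{p-\alpha F(y)-y}{P-y}.
\end{align*}
The projection inequality for $y$ gives $\ip{p-\alpha F(p)-y}{P-y}\le0$. So the last term is at most
\[2\alpha\ip{F(p)-F(y)}{P-y}\le2qr\|P-y\|\le q^2r^2+\|P-y\|^2,\]
and the estimate follows.
\end{proof}

\subsection{Continuous dependence in Theorem~\ref{thm:imposs}}\label{ap:dep}
\begin{proof}
Fix $x\in K$ and $\tau>0$, and let $F_j\to F$ in $\mathcal F$. Write $z=z(\cdot\,;F,x)$ and $z_j=z(\cdot\,;F_j,x)$. Let $t_j$ be the largest time in $[0,\tau]$ such that $\|z_j-z\|\le1$ on $[0,t_j]$. The set $C$ of points of $Z$ within distance $1$ of $z([0,\tau])$ is compact, so $f$ is bounded and uniformly continuous on $\mathcal F\times C$. Hence the stopped curves $t\mapsto z_j(\min\{t,t_j\})$ have a common Lipschitz constant.

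By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $t_j$ converges to some $\bar t$ and the stopped curves converge uniformly. The limit solves the integral form of $\dot z=f(F,z)$, $z(0)=\iota(x)$, on $[0,\bar t\,]$, so it equals $z$ there by uniqueness. Along this subsequence, $\|z_j(t_j)-z(t_j)\|\to0$. This quantity equals $1$ whenever $t_j<\tau$, so $t_j=\tau$ eventually. Since the original subsequence was arbitrary, $z_j(\tau)\to z(\tau)$.
\end{proof}

\end{document}
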